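# On Reading Conditional Independence From the Additive Precision Operator in Exponential Networks With Unknown Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive precision operator is computed from bivariate margins. Its zero blocks describe additive conditional independence, which differs from conditional independence even for gaussian vectors. We show that the operator, when bounded, nevertheless displays conditional independence exactly in a large non-gaussian class. Suppose that two variables follow, given the others, an exponential family with a bilinear interaction and additive natural parameters. Their scalar statistics and base measures may be unknown. If the statistics have positive densities on intervals, and a boundedness or Fisher information condition holds, then the variables are conditionally dependent if and only if the range of the corresponding block contains a nonconstant monotone function of the statistic. In bounded models of this kind, additive conditional independence implies conditional independence whenever one statistic takes infinitely many values, and the implication can fail for any two finite ranges. For networks with bounded monotone statistics, regular base densities and bounded total interaction at each node, linear programs on two-way tables recover the graph from $O(\delta^{-4}\log(p/\delta))$ observations per pair, where $p$ is the dimension and $\delta$ is the weakest interaction.

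**Key words and phrases:** Additive conditional independence; average derivative; copula; exponential family; graphical model; linear programming; pairwise margins.

## 1 Introduction

For a gaussian vector $X=(X^1,\dots,X^p)$ with precision matrix $(\theta_{ij})$, the statement

$$X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)} \tag{1}$$

is equivalent to

$$\theta_{ij}=0. \tag{2}$$

A question about all $p$ variables is thus settled by inverting an array of bivariate quantities. The same holds for gaussian copulas after marginal transformations (Liu, Lafferty, and Wasserman, 2009).

Li, Chun, and Zhao (2014) carried this structure beyond gaussian copulas by replacing the precision matrix with the additive precision operator $\Theta=\{\Theta_{ij}\}$. To do so they gave up (1): the equation $\Theta_{ij}=0$ characterizes a different relation, additive conditional independence (ACI). They showed that ACI implies (1) for gaussian copulas, and noted that the converse fails even there.

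The ACI graph can be estimated consistently (Lee, Li, and Zhao, 2016), but exact links with (1) are few. For discrete variables, the inverse covariance matrix of the vertex indicators reflects the graph when the separators are single vertices; other graphs call for higher-order features (Loh and Wainwright, 2013). Tao, Li, and Xue (2024) obtained links for binary variables under linear conditional means, and for symmetric Ising models with separators of size at most two.

We ask what $\Theta$ says about (1) itself, on an arbitrary graph. Our main example is the *exponential network*

$$P(dx)\propto\exp\Big\{\sum_{k<l}\beta_{kl}\,g_k(x^k)g_l(x^l)\Big\}\prod_{k}m_k(dx^k), \tag{3}$$

where the real functions $g_k$ and the measures $m_k$ are both unknown. This class contains the auto-models of Besag (1974), the association model of Goodman (1979), and all nonsingular gaussian copulas. Models I–IV in the simulations of Li et al. (2014) also have this form.

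Our main result, Theorem 2, restores the equivalence of (1) and (2). Suppose that $\Theta$ is bounded, that $g_i(X^i)$ and $g_j(X^j)$ have positive densities on intervals, and that a boundedness or Fisher information condition holds. Then

> (1) holds if and only if the range of $\Theta_{ij}$ contains no nonconstant monotone function of $g_i(X^i)$.

If $g_i$ is strictly monotone, as in a copula model, this refers simply to monotone functions of $X^i$. We also give an equivalent form that needs no information about $g_i$. Only the conditional law of the pair has to be of exponential type, so the other variables may have interactions of any order.

Two further results accompany this one. Theorems 3 and 4 show that, for bounded statistics, the validity of "ACI implies (1)" turns on whether the statistics have infinite or finite ranges. Theorem 5 converts the monotonicity criterion into a polynomial-time estimator for bounded monotone statistics with regular base densities. It uses only two-way tables.

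That bivariate margins determine a pairwise model in principle is the classical maximum entropy property. The difficulty is to extract the graph from them. For binary models, inverting the moment map is computationally hard in general (Bresler, Gamarnik, and Shah, 2014; Montanari, 2015), and several simple estimators break down once correlations have long range (Bento and Montanari, 2009).

Existing estimators for continuous non-gaussian models work from joint observations. Yang, Ning, and Liu (2018) treat (3) with known $g_k$. Suggala, Kolar, and Ravikumar (2017) treat unknown $g_k$ by nonconvex optimization. Shah, Shah, and Wornell (2021) use known finite bases, and Kwon, Kang, Chae, and Wang (2026) treat general smooth densities in fixed dimension.

Our starting identity is an operator form of the Stein–Hudson integration by parts (Hudson, 1978). The same device underlies average derivative estimation (Stoker, 1986) and score matching (Hyvärinen, 2005; Lin, Drton, and Shojaie, 2016). The new step is to apply it at both ends of a block of $\Theta$, which eliminates the unknown transformations.

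Section 2 sets up the operators and models. Section 3 gives the identity, and section 4 the characterization of conditional independence. Section 5 treats discrete statistics, and section 6 the estimator. Section 7 concludes. Proofs are in the Appendix.

## 2 Additive operators and additive exponential nodes

Let each $X^k$ take values in a standard Borel space. Let $\mathcal A_k$ be the space of square-integrable functions of $X^k$ with mean zero. A *centered additive function* is a sum $S=\sum_k a_k(X^k)$ with $a_k\in\mathcal A_k$. The additive covariance operator $\Upsilon$ acts on $\mathcal A_1\oplus\dots\oplus\mathcal A_p$ by $(\Upsilon a)_i=E(S\mid X^i)$. We assume the following throughout.

**Assumption 1.** *The operator $\Upsilon$ has a bounded inverse $\Theta$.*

Equivalently, $\operatorname{var}(S)\ge c\sum_k\operatorname{var}(a_k)$ for some $c>0$. This holds for nonsingular gaussian copulas (Guo and Zhang, 2022). It also holds whenever $X$ has a density bounded above and away from zero relative to a product probability measure, since variances under the two laws are then comparable (compare Stone, 1985). In particular it holds for (3) with bounded $g_k$.

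Under Assumption 1 the components of an additive function are unique, and $\Theta$ is self-adjoint. Write $W=X^{-(i,j)}$. The variables $X^i$ and $X^j$ are ACI given $W$ if functions in $\mathcal A_i$ and $\mathcal A_j$ have uncorrelated residuals after projection on the additive functions of $W$. This is equivalent to $\Theta_{ij}=0$ (Li et al., 2014, Theorem 6).

For $f\in\mathcal A_j$, put $S_f=\sum_k(\Theta_{kj}f)(X^k)$. The relation $\Upsilon\Theta=I$ says that

$$E(S_f\mid X^j)=f(X^j),\qquad E(S_f\mid X^k)=0\quad(k\ne j). \tag{4}$$

Conversely, a centered additive $S$ with $E(S\mid X^k)=0$ for all $k\ne j$ equals $S_f$ for $f=E(S\mid X^j)$. Thus $\operatorname{ran}\Theta_{ij}$ consists of the $i$th components of such functions.

**Definition 1.** *Node $i$ is additive exponential if*

$$P(X^i\in dx\mid X^{-i})=\exp\{g_i(x)H_i-\Lambda_i(H_i)\}\,m_i(dx),\qquad H_i=\sum_{k\ne i}h_{ik}(X^k). \tag{5}$$

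*Here $h_{ik}\in\mathcal A_k$, the measure $m_i$ is $\sigma$-finite, $\Lambda_i$ is the normalizer, and the real statistic $Y^i=g_i(X^i)$ is nonconstant. The statistic is called continuous if its law is equivalent to Lebesgue measure on an open interval $I_i$, bounded or not.*

This is a generalized additive model with canonical link, whose response transformation and error family are unspecified. An intercept is absorbed in $m_i$.

**Definition 2.** *The pair $(i,j)$ is additive exponential if the law of $(X^i,X^j)$ given $W$ is proportional to*

$$\exp\{\beta g_i(x^i)g_j(x^j)+g_i(x^i)A(W)+g_j(x^j)B(W)\}\,m_i(dx^i)\,m_j(dx^j), \tag{6}$$

*where $A$ and $B$ are centered additive functions, and $Y^i$ and $Y^j$ have finite positive variances.*

Both nodes of such a pair satisfy Definition 1, with $h_{ij}=\beta(Y^j-EY^j)$ and $h_{ji}=\beta(Y^i-EY^i)$. The density in (6) factorizes exactly when $\beta=0$, so (1) is equivalent to $\beta=0$. In a network (3) whose statistics have finite positive variances, every pair is additive exponential.

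## 3 Average slopes of the additive precision operator

Under (5), the conditional mean $E(Y^i\mid X^{-i})$ is usually not additive. Still, one linear functional of the block $\Theta_{ij}$ returns $h_{ij}$ without error.

**Theorem 1.** *Suppose node $i$ is additive exponential with a continuous statistic, and let $j\ne i$. For every $f\in\mathcal A_j$ there is a unique real-analytic function $\varphi_f$ on $I_i$ such that $(\Theta_{ij}f)(X^i)=\varphi_f(Y^i)$. The variable $\varphi_f'(Y^i)$ is integrable, and*

$$E\,\varphi_f'(Y^i)=-E\{f(X^j)h_{ij}(X^j)\}. \tag{7}$$

*In particular, if $X^i$ and $X^j$ are ACI given $W$, then (1) holds.*

The last assertion extends the implication of Li et al. (2014) from gaussian copulas to any vector in which one of the two variables satisfies (5) with a continuous statistic.

For gaussian vectors, the interaction is a regression coefficient divided by a residual variance. Theorem 1 gives the additive version of this fact.

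**Corollary 1.** *Suppose the pair $(i,j)$ is additive exponential and $Y^i$ is continuous. Consider the population least-squares additive fit of $Y^j$ on $X^{-j}$, with residual variance $\sigma^2$. Its $i$th component is $\varphi(Y^i)$ for an analytic $\varphi$, and*

$$\beta=E\,\varphi'(Y^i)/\sigma^2 .$$

So nodewise additive regression, as used by Voorman, Shojaie, and Witten (2014), misses no edge of such a network at the population level. It may assign a nonzero component to a non-neighbor, but that component has average slope exactly zero.

## 4 Relation with conditional independence

Computing the slope in (7) requires $g_i$. However, a nonconstant function with average slope zero cannot be monotone, and that conclusion survives any monotone change of scale. The next theorem shows that this remaining information is enough.

**Theorem 2.** *Suppose the pair $(i,j)$ is additive exponential, both statistics are continuous, and one of the following holds:*

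*(a) $Y^i$, $Y^j$, $A(W)$ and $B(W)$ are bounded;*

*(b) the density of $Y^j$ is absolutely continuous on $\mathbb R$ and has finite Fisher information for location.*

*Then the following statements are equivalent:*

1. *$X^i$ and $X^j$ are not conditionally independent given $W$;*
2. *$\operatorname{ran}\Theta_{ij}$ contains a nonconstant monotone function of $Y^i$;*
3. *$\operatorname{ran}\Theta_{ij}$ contains a nonzero $\psi$ such that $X^i\perp\!\!\!\perp X^k\mid\psi(X^i)$ for every $k\ne i$.*

Statement 3 involves only the bivariate margins of $X$. It mentions neither the statistics nor the base measures. Like ACI, it is invariant under measurable one-to-one transformations of the variables, and it applies when $g_i$ is not monotone. For copula-type networks, statement 2 takes the following form.

**Corollary 2.** *Let $X$ be a real vector satisfying (3) with strictly monotone $g_k$ and continuous statistics. Suppose that either all the statistics are bounded, or all have finite variance and satisfy (b). Then, for every $i\neq j$, relation (1) holds if and only if $\operatorname{ran}\Theta_{ij}$ contains no nonconstant monotone function of $X^i$.*

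Gaussian copulas illustrate the mechanism. By the Hermite expansion used in Proposition 1 of Li et al. (2014), $\Theta_{ij}$ multiplies the Hermite polynomial of degree $\alpha$ by the $(i,j)$ entry of $(R^{\odot\alpha})^{-1}$. Here $R^{\odot\alpha}$ is the Hadamard power of the latent correlation matrix. Relation (1) forces only the entry with $\alpha=1$ to vanish. The higher degrees cause ACI to fail, but no nonzero combination of them is monotone. Theorem 2 shows that this persists in models with no such diagonal expansion.

## 5 Discrete statistics

For the implication from ACI to (1), continuity of the statistic can be weakened considerably.

**Theorem 3.** *Suppose node $i$ is additive exponential with $|H_i|\le\lambda$, and that $X^i$ and $X^j$ are ACI given $W$.*

1. *If the support of $Y^i$ has a finite accumulation point, or contains all nonnegative integers, then (1) holds.*
2. *If $Y^i$ takes exactly $q$ values, all in $[-1,1]$, then*
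$$\|h_{ij}\|\le\|\Theta_{jj}\|^{1/2}\,e^{2\lambda}(2\lambda)^q/q!.$$

Part 1 covers Poisson and zero-inflated count nodes with bounded natural parameter. Part 2 says that an edge missed by ACI must be very weak when there are many levels. The next theorem shows that no finite number of levels rules such edges out.

**Theorem 4.** *Let $D_1,D_2\subset\mathbb R$ be finite sets, each with at least two points. There is a network (3) in which $Y^1$ and $Y^2$ have supports $D_1$ and $D_2$, all other variables are binary, $\beta_{12}\ne0$, and $\Theta_{12}=0$.*

Together these give a dichotomy. Among networks (3) with bounded statistics, prescribe the supports of $Y^i$ and $Y^j$. Then ACI implies (1) in every such network if and only if at least one of the two supports is infinite.

## 6 The table-based estimator

Corollary 2 asks for a solution of the linear equations in (4) with an increasing $i$th component. This is a linear program. We analyze its sample version under the following condition.

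**Assumption 2.** *Each $X^k$ is real, and $Y^k=g_k(X^k)$ for an unknown strictly monotone $g_k$. The vector $Y$ has density proportional to $\exp(\sum_{k<l}\beta_{kl}y^ky^l)\prod_kb_k(y^k)$ on $[-1,1]^p$. Each $b_k$ is an unknown probability density with $L^{-1}\le b_k\le L$ and total variation at most $L$. With $\beta_{lk}=\beta_{kl}$, we have $\sum_{l\ne k}|\beta_{kl}|\le\lambda$ for every $k$.*

The constant $\lambda$ is arbitrary, so no decay of correlations is assumed. Given an integer $N\ge2$ and a constant $\kappa$, the algorithm is as follows.

1. Cut each $X^k$ into $N$ bins at its empirical quantiles, computed from $n$ independent observations of $X^k$. Let $Z^k\in\{1,\dots,N\}$ be the bin index.
2. For each pair $k\ne l$, form the two-way table of $n$ independent observations of $(Z^k,Z^l)$, drawn independently of step 1. Let $\hat C_{kl}(a,b)$ be the row proportion that estimates $P(Z^l=b\mid Z^k=a)$. Set it to zero if the row is empty.
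3. For each $i\ne j$, let $\hat t_{ij}$ be the largest $t$ for which some $u_1,\dots,u_p\in\mathbb R^N$ satisfy

$$\begin{gathered}
N^{-1}\sum_{k,a}|u_k(a)|\le1,\qquad \max_a|u_i(a)|\le1,\\
\Big|u_k(a)+\sum_{l\ne k}\sum_b\hat C_{kl}(a,b)u_l(b)\Big|\le\kappa/N\quad(k\ne j,\ 1\le a\le N),\\
u_i(a+1)-u_i(a)\ge t/N\quad(1\le a<N).
\end{gathered}\tag{8}$$

4. Declare an edge when $\hat t_{ij}$ exceeds a threshold.

Each program has $O(pN)$ variables and constraints. The combination of an $\ell_1$ bound with approximate normal equations follows Cai, Liu, and Luo (2011). The tables may come from one common sample or from separate samples, so no three variables need ever be observed together.

**Theorem 5.** *Under Assumption 2 there are positive constants $\kappa,c_0,C_0$, depending only on $\lambda$ and $L$, with the following property. If $0<\eta<1$ and $n\ge C_0N^4\log(pN/\eta)$, then with probability at least $1-\eta$, simultaneously for all $i\ne j$,*

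$$\hat t_{ij}\ge c_0|\beta_{ij}|,\qquad\text{and}\qquad \hat t_{ij}\le C_0/N\ \text{ if }\beta_{ij}=0 .$$

*In particular, suppose every nonzero $|\beta_{ij}|$ is at least $\delta\in(0,1]$. Then $N=\lfloor2C_0/(c_0\delta)\rfloor+2$ and the threshold $c_0\delta/2$ recover the conditional independence graph with probability at least $1-\eta$, using $n=O(\delta^{-4}\log\{p/(\delta\eta)\})$ observations per pair.*

No incoherence, restricted eigenvalue or faithfulness condition is imposed, and $\Theta$ need not be sparse.

## 7 Conclusions

In the models of Theorem 2, additive operators do not require giving up conditional independence. A missing edge may leave a nonzero block in $\Theta$, but the range of that block contains no nonconstant monotone function of the statistic. The block of an actual edge always does.

The results have definite limits. Each of the two nodes must enter its interactions through a single scalar statistic, and we make no claim for general pairwise potentials. The finite-sample theorem requires bounded monotone statistics, so gaussian copulas and nonmonotone statistics are covered only at the population level. Its tuning constants depend on $\lambda$ and $L$, and we do not claim that the power $\delta^{-4}$ is optimal.

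## References

- Bento J, Montanari A. Which graphical models are difficult to learn? *Advances in Neural Information Processing Systems*. 2009; 22.
- Besag J. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*. 1974; 36:192–236.
- Bresler G, Gamarnik D, Shah D. Hardness of parameter estimation in graphical models. *Advances in Neural Information Processing Systems*. 2014; 27.
- Cai T, Liu W, Luo X. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*. 2011; 106:594–607.
- Goodman LA. Simple models for the analysis of association in cross-classifications having ordered categories. *Journal of the American Statistical Association*. 1979; 74:537–552.
- Guo Z, Zhang C-H. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*. 2022; 150. arXiv:1904.12897.
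- Hudson HM. A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*. 1978; 6:473–484.
- Hyvärinen A. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*. 2005; 6:695–709.
- Kwon HK, Kang M, Chae M, Wang W. Nonparametric undirected graphical model selection using diffusion models. 2026. arXiv:2606.08468.
- Lee K-Y, Li B, Zhao H. On an additive partial correlation operator and nonparametric estimation of graphical models. *Biometrika*. 2016; 103:513–530.
- Li B, Chun H, Zhao H. On an additive semigraphoid model for statistical networks with application to pathway analysis. *Journal of the American Statistical Association*. 2014; 109:1188–1204.
- Lin L, Drton M, Shojaie A. Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics*. 2016; 10:806–854.
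- Liu H, Lafferty J, Wasserman L. The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*. 2009; 10:2295–2328.
- Loh P-L, Wainwright MJ. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Annals of Statistics*. 2013; 41:3022–3049.
- Montanari A. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*. 2015; 9:2370–2390.
- Shah A, Shah D, Wornell GW. On learning continuous pairwise Markov random fields. *Proceedings of AISTATS*. 2021. arXiv:2010.15031.
- Stoker TM. Consistent estimation of scaled coefficients. *Econometrica*. 1986; 54:1461–1481.
- Stone CJ. Additive regression and other nonparametric models. *Annals of Statistics*. 1985; 13:689–705.
- Suggala A, Kolar M, Ravikumar P. The Expxorcist: nonparametric graphical models via conditional exponential densities. *Advances in Neural Information Processing Systems*. 2017; 30.
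- Tao J, Li B, Xue L. An additive graphical model for discrete data. *Journal of the American Statistical Association*. 2024; 119. arXiv:2112.14674.
- Voorman A, Shojaie A, Witten D. Graph estimation with joint additive models. *Biometrika*. 2014; 101:85–101.
- Yang Z, Ning Y, Liu H. On semiparametric exponential family graphical models. *Journal of Machine Learning Research*. 2018; 19.

## Appendix: proofs

Suppose node $i$ satisfies (5), and let $P_{-i}$ be the law of $X^{-i}$. By Bayes' formula, the law of $X^{-i}$ given $X^i$ is $Q_{Y^i}$, where

$$dQ_y\propto\exp\{yH_i-\Lambda_i(H_i)\}\,dP_{-i}. \tag{9}$$

**Lemma 1.** *Suppose also that $Y^i$ is continuous, and let $a$ be a square-integrable function of $X^{-i}$. Then $M_a(y)=\int a\,dQ_y$ is real-analytic on $I_i$, with $M_a'(y)=\operatorname{cov}_{Q_y}(a,H_i)$. Moreover $M_a'(Y^i)$ is integrable, and*

$$E\,M_a'(Y^i)=E[\{a-M_a(Y^i)\}H_i]. \tag{10}$$

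### Proof of Lemma 1

Put $G(y)=E[(1+|a|)\exp\{yH_i-\Lambda_i(H_i)\}]$. By (5),

$$\int G(g_i(x))\,m_i(dx)=E(1+|a|)<\infty .$$

Hence $G$ is finite on a dense subset of $I_i$, and by convexity on all of $I_i$. The numerator and denominator of $M_a$ are therefore absolutely convergent Laplace transforms on $I_i$. They are analytic and may be differentiated under the integral sign, which gives the covariance formula.

Thus $M_a'(Y^i)=\operatorname{cov}(a,H_i\mid X^i)$. This is integrable by the Cauchy–Schwarz inequality, and its mean is the right side of (10). ∎

### Proof of Theorem 1

Let $a=S_f-(\Theta_{ij}f)(X^i)$, a function of $X^{-i}$. Since $E(S_f\mid X^i)=0$,

$$(\Theta_{ij}f)(X^i)=-M_a(Y^i),\qquad S_f=a-M_a(Y^i).$$

Take $\varphi_f=-M_a$. It is unique because continuous functions that agree almost everywhere on $I_i$ coincide. By (10) and (4),

$$E\,\varphi_f'(Y^i)=-E(S_fH_i)=-\sum_{k\ne i}E\{h_{ik}\,E(S_f\mid X^k)\}=-E(fh_{ij}).$$

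If $\Theta_{ij}=0$, the choice $f=h_{ij}$ gives $h_{ij}=0$. The law (5) then depends only on $W$, which is (1). ∎

### Proof of Corollary 1

The residual $S$ of the fit is a centered additive function with $E(S\mid X^k)=0$ for $k\ne j$. So $S=S_f$ with $f=E(S\mid X^j)$, and $\varphi=-\varphi_f$. Also $E(fh_{ij})=\beta E(SY^j)=\beta\sigma^2$, and $\sigma^2>0$ by Assumption 1. Now apply (7). ∎

### Proof of Theorem 2

**2 ⇒ 1.** If $\varphi_f$ agrees almost everywhere with a nonconstant monotone function, it is itself monotone and nonconstant. Then $E\varphi_f'(Y^i)\ne0$, because the law of $Y^i$ charges every subinterval of $I_i$. By (7), $\beta\ne0$.

**2 ⇒ 3.** A nonconstant monotone analytic function is strictly monotone. So $\psi(X^i)=\varphi_f(Y^i)$ determines $Y^i$. By (9), $X^i\perp\!\!\!\perp X^{-i}\mid\psi(X^i)$.

**3 ⇒ 2.** Write $\psi(X^i)=\varphi_f(Y^i)$. If $H_i$ were constant, every $M_a$ would be constant, and $\psi$ would be zero. Hence $M_{H_i}'(y)=\operatorname{var}_{Q_y}(H_i)>0$, and $M_{H_i}$ is injective.

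By statement 3, $M_{H_i}(Y^i)=\sum_{k\ne i}E(h_{ik}\mid X^i)$ is almost surely a function of $\psi(X^i)$. The same is then true of $Y^i$. Therefore $\varphi_f$ is injective on a subset of $I_i$ of full Lebesgue measure.

If $\varphi_f$ were not monotone, it would have an interior local extremum. Since it is analytic and nonconstant, it would map two disjoint intervals near that point diffeomorphically onto the same interval. Diffeomorphisms preserve null sets, so this contradicts the injectivity just obtained.

**1 ⇒ 2 under (b).** Let $\rho$ be the density of $Y^j$, let $J$ be its Fisher information, and put $f=-(\rho'/\rho)(Y^j)\in\mathcal A_j$. Take any $v\in\mathcal A_i$. By Theorem 1 with $i$ and $j$ exchanged, $\Theta_{ji}v=\varphi(Y^j)$ for an analytic $\varphi$ with

$$E\varphi'(Y^j)=-\beta E(vY^i).$$

Both $\varphi'\rho$ and $\varphi\rho'$ are integrable on $I_j$, so $\varphi\rho$ has a limit at each endpoint. We check that these limits vanish.

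At an infinite endpoint this follows from the integrability of $\varphi\rho$. At a finite endpoint $y_0$ we have $\rho(y_0)=0$. Let $\rho^*$ be the maximum of $\rho$ between $y_0$ and $y$. The Cauchy–Schwarz inequality gives $\rho^*\le(J|y-y_0|\rho^*)^{1/2}$, so $\rho(y)\le J|y-y_0|$. A nonzero limit would then make $\varphi^2\rho=(\varphi\rho)^2/\rho$ nonintegrable, which is impossible.

Integration by parts now gives

$$\langle v,\Theta_{ij}f\rangle=\langle\Theta_{ji}v,f\rangle=E\varphi'(Y^j)=-\beta E(vY^i).$$

Since $v$ is arbitrary, $\Theta_{ij}f=-\beta(Y^i-EY^i)$. This is strictly monotone in $Y^i$.

**1 ⇒ 2 under (a).** Write $H_j=\beta Y^i+B_0$, where $B_0=B(W)-\beta EY^i$. Let $K$ be a compact interval that almost surely contains $\beta y+B_0$ for all $y\in I_i$. Let $m_j$ be the base measure in representation (5) of node $j$; it is finite under (a). For bounded measurable $u$, define

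$$(Tu)(h)=\int u(g_j)e^{g_jh}\,dm_j\Big/\int e^{g_jh}\,dm_j .$$

Then $E\{u(Y^j)\mid X^{-j}\}=(Tu)(H_j)$.

We claim that the functions $Tu$ are dense in $C^1(K)$. The denominator is smooth and positive, so it suffices to treat the numerators. Suppose a continuous linear functional $\ell$ on $C^1(K)$ annihilates them. The entire function $F(y)=\sum_{r\ge0}y^r\ell(h^r)/r!$ then satisfies $\int u(g_j)F(g_j)\,dm_j=0$ for all $u$. Hence $F(Y^j)=0$ almost surely, and $F\equiv0$. So $\ell$ vanishes on polynomials, and $\ell=0$. The claim follows from the Hahn–Banach theorem.

Choose $u_n$ such that $e_n(h)=(Tu_n)(h)-h$ tends to zero in $C^1(K)$. Let $w_n$ be the projection of $e_n(H_j)$ on the constants and the additive functions of $X^{-j}$. Write $w_n=w_{ni}+v_n$, where $w_{ni}\in\mathcal A_i$ and $v_n$ is a function of $W$. By Assumption 1, $\|v_n\|\to0$.

The additive function $S_n=u_n(Y^j)-H_j-w_n$ satisfies

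$$E(S_n\mid X^k)=E\{e_n(H_j)-w_n\mid X^k\}=0\qquad(k\ne j).$$

Its $i$th component, $-\beta(Y^i-EY^i)-w_{ni}$, therefore lies in $\operatorname{ran}\Theta_{ij}$. The equation with $k=i$ gives $w_{ni}=\chi_n(Y^i)$, where

$$\chi_n(y)=\int\{e_n(\beta y+B_0)-v_n\}\,dQ_y .$$

Differentiating,

$$\chi_n'(y)=\beta\int e_n'(\beta y+B_0)\,dQ_y+\operatorname{cov}_{Q_y}\{e_n(\beta y+B_0)-v_n,\ H_i\}.$$

Under (a), both $H_i$ and $dQ_y/dP_{-i}$ are bounded, uniformly in $y\in I_i$. So $\chi_n'\to0$ uniformly on $I_i$. Since $\beta\ne0$, the function $-\beta y-\chi_n(y)$ is strictly monotone for large $n$. ∎

### Proof of Theorem 3

Let $S=S_f$ with $f=h_{ij}$. Since $\Theta_{ij}=0$, $S$ is a function of $X^{-i}$. By (4),

$$E(S\mid X^i)=0,\qquad E(SH_i)=\|h_{ij}\|^2,\qquad ES^2=\langle h_{ij},\Theta_{jj}h_{ij}\rangle. \tag{11}$$

**Part 1.** The variable $e^{-\Lambda_i(H_i)}$ is bounded, because $e^{\Lambda_i(h)}\ge\int e^{-\lambda|g_i|}dm_i>0$ for $|h|\le\lambda$. So

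$$\nu(dh)=E(S\mid H_i=h)\,e^{-\Lambda_i(h)}\,P(H_i\in dh)$$

is a finite signed measure on $[-\lambda,\lambda]$. By (9), (11) and continuity, the entire function $\int e^{yh}\nu(dh)$ vanishes on the support of $Y^i$.

If that support has a finite accumulation point, the function vanishes identically. In both cases, then, $\nu$ annihilates all polynomials in $e^h$, and $\nu=0$ by the Weierstrass theorem. Thus $E(S\mid H_i)=0$. By (11), $h_{ij}=0$, which gives (1).

**Part 2.** Let $y_1,\dots,y_q$ be the values of $Y^i$. Normalize $m_i$ to be a probability measure, and let $\mu_a=m_i(g_i=y_a)>0$. Let $\ell_a$ be the Lagrange basis polynomials for these points, and define

$$u(y_a)=\mu_a^{-1}\sum_b\mu_b\,\ell_a'(y_b).$$

Fix $|h|\le\lambda$. Let $v(y)=e^{yh}$, and let $\tilde v$ be its interpolating polynomial at $y_1,\dots,y_q$. Then $\sum_a\mu_au(y_a)v(y_a)=\sum_b\mu_b\tilde v'(y_b)$. The error formula for the derivative at an interpolation node gives

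$$|\tilde v'(y_b)-hv(y_b)|\le\frac{\max_{[-1,1]}|v^{(q)}|}{q!}\prod_{a\ne b}|y_b-y_a|\le\frac{e^\lambda(2\lambda)^q}{q!}.$$

Since $\sum_b\mu_bv(y_b)\ge e^{-\lambda}$, it follows that

$$|E\{u(Y^i)\mid X^{-i}\}-H_i|\le\gamma,\qquad\gamma=e^{2\lambda}(2\lambda)^q/q!.$$

By (11), $E\{Su(Y^i)\}=0$. Hence $\|h_{ij}\|^2\le\gamma\|S\|\le\gamma\|\Theta_{jj}\|^{1/2}\|h_{ij}\|$. ∎

### Proof of Theorem 4

We take all $g_k$ to be the identity. The plan is to attach pairs of rarely active binary variables whose effects cancel a weak direct interaction.

**Step 1: a spanning property.** Let $\pi_1$ be the uniform law on $D_1$, and let $\mathcal V_1$ be the space of functions with $\pi_1$-mean zero. For real $a,a'$ put

$$e_a(y)=e^{ay}\Big/\int e^{az}\,\pi_1(dz),\qquad r_{a,a'}=e_{a+a'}-e_a-e_{a'}+1\in\mathcal V_1 .$$

The convex cone generated by the $r_{a,a'}$ is all of $\mathcal V_1$. Otherwise some nonzero $f\in\mathcal V_1$ has $\langle f,r_{a,a'}\rangle\ge0$ for all $a,a'$. The function $F(a)=\langle f,e_a\rangle$ then satisfies $F(a+a')\ge F(a)+F(a')$, with equality at $a'=0$. Differentiating there gives $F'(a)=F'(0)$. Thus $F$ is linear and bounded, so $F\equiv0$. Distinct exponentials are linearly independent, so $f=0$, a contradiction.

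Define $\pi_2,\mathcal V_2,\bar e_b,\bar r_{b,b'}$ in the same way on $D_2$. The tensors $r_{a,a'}\otimes\bar r_{b,b'}$ generate $\mathcal V_1\otimes\mathcal V_2$ as a convex cone. Since the dimension is finite, finitely many of them do so. Call these $R_t=r_{a_t,a_t'}\otimes\bar r_{b_t,b_t'}$, $t=1,\dots,T$.

Writing $-\sum_tR_t$ as a nonnegative combination shows that zero is a strictly positive combination of the $R_t$. Hence every tensor is a strictly positive combination. Let $\tilde y_1,\tilde y_2$ be the centered coordinate functions, and choose $c^*\in(0,\infty)^T$ at which the surjective affine map

$$\Phi(c)=\tilde y_1\otimes\tilde y_2+\tfrac13\sum_tc_tR_t$$

vanishes.

**Step 2: the network.** Let $W$ consist of $\{0,1\}$-valued variables $U_t,V_t$, $t=1,\dots,T$. For $\varepsilon>0$ and $c\in(0,\infty)^T$, let the joint law be proportional to

$$\pi_1(y_1)\pi_2(y_2)\,e^{\varepsilon\tilde y_1\tilde y_2}\prod_tw_t(u_t,v_t),$$

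where $w_t(0,0)=1$ and

$$\begin{aligned}
w_t(1,0)&=\varepsilon c_t\,e_{a_t}(y_1)\,\bar e_{b_t}(y_2),\\
w_t(0,1)&=\varepsilon c_t\,e_{a_t'}(y_1)\,\bar e_{b_t'}(y_2),\\
w_t(1,1)&=\varepsilon c_t\,e_{a_t+a_t'}(y_1)\,\bar e_{b_t+b_t'}(y_2).
\end{aligned}$$

The function $\log w_t(u,v)$ equals $u(a_ty_1+b_ty_2)+v(a_t'y_1+b_t'y_2)$ plus a linear combination of $u$, $v$ and $uv$. So this is a network (3), with $\beta_{12}=\varepsilon$.

**Step 3: the partial covariance.** For $f\in\mathcal V_1$ and $\bar f\in\mathcal V_2$, let

$$z_t=(\langle f,e_{a_t}\rangle,\langle f,e_{a_t'}\rangle,\langle f,e_{a_t+a_t'}\rangle)^\top,\qquad M=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},$$

and define $\bar z_t$ similarly. Up to errors $O(\varepsilon^2)$, uniformly for $c$ near $c^*$,

$$\begin{aligned}
\operatorname{cov}\{f(Y^1),\bar f(Y^2)\}&=\varepsilon\langle f,\tilde y_1\rangle\langle\bar f,\tilde y_2\rangle+\varepsilon\sum_tc_tz_t^\top\bar z_t,\\
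\operatorname{cov}\{(U_t,V_t)^\top,f(Y^1)\}&=\varepsilon c_tMz_t,\\
\operatorname{cov}\{(U_t,V_t)^\top,\bar f(Y^2)\}&=\varepsilon c_tM\bar z_t,\\
\operatorname{var}\{(U_t,V_t)^\top\}&=\varepsilon c_tMM^\top .
\end{aligned}$$

Covariances between different pairs $(U_t,V_t)$ are $O(\varepsilon^2)$.

Additive functions of binary variables are affine. So the covariance of the additive residuals of $f(Y^1)$ and $\bar f(Y^2)$ is their linear partial covariance given $W$. Denote this bilinear form by $\varepsilon\Phi_\varepsilon(c)$.

With $\xi=(-1,-1,1)^\top$, we have $I-M^\top(MM^\top)^{-1}M=\xi\xi^\top/3$. Also $\xi^\top z_t=\langle f,r_{a_t,a_t'}\rangle$, and likewise for $\bar z_t$. Hence $\Phi_\varepsilon=\Phi+O(\varepsilon)$ uniformly near $c^*$.

**Step 4: exact cancellation.** Let $\Psi$ be a right inverse of the linear part of $\Phi$, so that $\Phi(c^*+\Psi v)=v$. Fix a small closed ball about zero. For small $\varepsilon>0$, the continuous map $v\mapsto v-\Phi_\varepsilon(c^*+\Psi v)$ sends this ball into itself. A fixed point, given by Brouwer's theorem, yields $c\in(0,\infty)^T$ with $\Phi_\varepsilon(c)=0$. For this network $\Theta_{12}=0$ and $\beta_{12}=\varepsilon\ne0$. ∎

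### Proof of Theorem 5

Here $c$, $C$ and the constants in $O(\cdot)$ depend only on $\lambda$ and $L$. Replacing $Y^k$ by $-Y^k$ where necessary, assume that every $g_k$ is increasing. Write $\|u\|_1=N^{-1}\sum_{k,a}|u_k(a)|$.

**Step 1: sampling error.** All full conditional densities of $Y$ lie between $e^{-2\lambda}/L$ and $e^{2\lambda}L$. So all univariate and bivariate densities lie in $[c,C]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\eta/2$ every bin has probability between $1/(2N)$ and $2/N$. Condition on such bins. On the $Y$ scale they are intervals with lengths in $[c/N,C/N]$. Every cell of every table has probability in $[c/N^2,C/N^2]$.

Fix a small constant $\gamma>0$. By the multiplicative Chernoff bound, a given cell count has relative error above $\gamma/N$ with probability at most $2\exp(-c\gamma^2n/N^4)$. Take a union bound over the at most $p^2N^2$ cells, and note that $P(Z^l=b\mid Z^k=a)\le C/N$. For suitable $\gamma$ and large $C_0$, with probability at least $1-\eta/2$,

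$$|\hat C_{kl}(a,b)-P(Z^l=b\mid Z^k=a)|\le N^{-2}\quad\text{for all }k\ne l,\ a,\ b.$$

We work on this event. If $\|u\|_1\le1$ and $S=\sum_ku_k(Z^k)$, then the expression inside the absolute value in the second line of (8) is within $1/N$ of $E(S\mid Z^k=a)$.

**Step 2: summation by parts.** Fix $i$, and let $J_a=[t_{a-1},t_a]$ be the bins of $Y^i$, with $t_0=-1$ and $t_N=1$. Write $b=b_i$, redefined to be zero at $\pm1$. Let $V_a$ be the variation of $b$ on $J_a$, so that $\sum_aV_a\le3L$. Let $y_{ka}$ be the midpoint of the $a$th bin of $Y^k$. Define

$$s^i_i(a)=\frac{b(t_{a-1})-b(t_a)}{\int_{J_a}b},\qquad s^i_k(a)=-\beta_{ik}y_{ka}\quad(k\ne i),\qquad T_i=\sum_ks^i_k(Z^k).$$

Then $\|s^i\|_1\le C$.

For $|h|\le\lambda$, put $G_a=b(t_a)e^{t_ah}$, and let $\bar e_a$ be the $b$-weighted average of $e^{yh}$ over $J_a$. Direct calculation gives

$$\begin{aligned}
&\int_{J_a}\{s^i_i(a)-h\}b(y)e^{yh}dy-(G_{a-1}-G_a)\\
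&\qquad=\{b(t_{a-1})-b(t_a)\}(\bar e_a-e^{t_{a-1}h})-h\int_{J_a}\{b(y)-b(t_a)\}e^{yh}dy .
\end{aligned}$$

The right side is $O(V_a/N)$.

Let $v\in\mathbb R^N$. Multiply by $v(a)$, sum over $a$ using $G_0=G_N=0$, and divide by $\int b(y)e^{yh}dy$. Then set $h=\sum_{k\ne i}\beta_{ik}Y^k$, which differs from $-\sum_{k\ne i}s^i_k(Z^k)$ by $O(1/N)$. This yields

$$E\{v(Z^i)T_i\mid X^{-i}\}=\sum_{a=1}^{N-1}\omega_a\{v(a+1)-v(a)\}+O\big(\max_a|v(a)|/N\big), \tag{12}$$

where $\omega_a=G_a/\int b(y)e^{yh}dy\ge c$. Taking $v\equiv1$ gives

$$|E(T_i\mid X^{-i})|\le C/N. \tag{13}$$

**Step 3: the lower bound.** Choose a constant $C_1\ge\max(1,\lambda)$ with $\|s^j\|_1\le C_1$ for all $j$. Let $u=\pm s^j/C_1$, with the sign that makes $u_i$ nondecreasing. The first line of (8) holds. By (13) for node $j$ and Step 1, the second line holds for a suitable $\kappa=\kappa(\lambda,L)$. Consecutive midpoints are at least $c/N$ apart, so $u_i(a+1)-u_i(a)\ge c_0|\beta_{ij}|/N$. Hence $\hat t_{ij}\ge c_0|\beta_{ij}|$.

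**Step 4: the upper bound.** Suppose $\beta_{ij}=0$. Let $(u,t)$ satisfy (8) with $t\ge0$, and put $S=\sum_ku_k(Z^k)$. We evaluate $E(ST_i)$ in two ways.

First, $s^i_j=0$, and $|E(S\mid Z^k)|\le(\kappa+1)/N$ for $k\ne j$. So

$$E(ST_i)=\sum_{k\ne j}E\{s^i_k(Z^k)E(S\mid Z^k)\}\le2\|s^i\|_1(\kappa+1)/N\le C/N .$$

Second, $S-u_i(Z^i)$ is a function of $X^{-i}$ whose mean absolute value is at most 2. Applying (13) to this part, and (12) with $v=u_i$ to the rest, gives

$$E(ST_i)\ge c(N-1)t/N-C/N .$$

Since $N\ge2$, the two bounds imply $t\le C_0/N$ for large enough $C_0$.

For the stated choice of $N$, edges have $\hat t_{ij}\ge c_0\delta$ and non-edges have $\hat t_{ij}<c_0\delta/2$. This proves the last assertion. ∎
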